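\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\vr}{\mathtt{r}}
\newcommand{\vo}{\mathtt{o}}
\newcommand{\vc}{\mathtt{c}}
\newcommand{\vR}{\mathtt{R}}
\newcommand{\vD}{\mathtt{D}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\MC}{\mathcal{M}_{\mathrm{G}}}
\newcommand{\Cf}{\mathsf{C}_\star}
\newcommand{\back}{\rightsquigarrow}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Multi-State Gossiping Networks:\\ Five Values Make Absorption PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Boolean gossip on a connected graph, Li, Wu, Qi, Proutiere and Shi showed that the graph affects whether the induced Markov chain is absorbing only through the presence of an odd cycle. They proposed extending their analysis to nodes with more than two values. This paper establishes limits on any such extension. We exhibit two explicit binary operations on five values for which deciding whether the chain is absorbing is PSPACE-complete. The only input is an unlabelled graph of bounded degree. For the same operations there are $n$-node graphs on which the chain is absorbing but, from a constant initial state, takes $2^{2^{\Omega(n)}}$ steps to be absorbed. This matches a general upper bound up to the constant in the top exponent. When any finite number of values is allowed, we show that a class of connected graphs of bounded degree is the class on which some rule set fails to be absorbing if and only if it can be recognized in nondeterministic space $O(n)$. As a consequence, it is undecidable whether the topology matters for a given rule set. Three values already give an NP-hard problem; the exact complexity for three and four values is left open.
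\end{abstract}

\section{Introduction}

\subsection{Background}

In a gossip process, the two ends of a randomly chosen edge meet and update their values. The most basic question about its long-run behaviour is whether the network comes to rest from every initial condition, that is, whether the induced Markov chain is absorbing. The chain has exponentially many states, so one would like to read the answer off the graph.

Li, Wu, Qi, Proutiere and Shi \cite{LWQPS} showed that this can be done when the values are Boolean. For all but nine of the $2^{16}-1$ sets of Boolean rules, the answer is the same on all connected graphs. For the other nine, the chain is absorbing exactly when the graph is bipartite \cite[Theorems 2--4]{LWQPS}.\footnote{The explicit list in \cite[Theorem 3]{LWQPS} needs a small correction. For instance, the exchange rule $a\odot b=b$ is absorbing on no connected graph. This does not affect the dichotomy quoted here, and our proofs do not rely on \cite{LWQPS}.} They close by proposing to extend their graphical analysis to nodes with more than two values. We show that five values are enough to rule out any comparable criterion, unless $\mathrm{NP}=\mathrm{PSPACE}$.

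\subsection{The Model}

We use the model of \cite{LWQPS} with $\{0,1\}$ replaced by a finite set $\mathrm{A}$ of $q$ {\it values}. Throughout, $\Gr=(\mathrm{V},\mathrm{E})$ is a connected simple graph with $n\geq 2$ nodes. A {\it rule set} $\mathsf{C}$ is a nonempty set of binary operations on $\mathrm{A}$, each with a fixed positive probability. The least of these probabilities is denoted $p$.

Node $i$ holds a value $x_i(t)\in \mathrm{A}$ at time $t=0,1,\dots$. At each time an edge $\{i,j\}$ is drawn uniformly and two operations $\odot,\odot'$ are drawn from $\mathsf{C}$, all draws being independent. Then
\begin{equation}\label{eq:model}
x_i(t+1)=x_i(t)\odot x_j(t),\qquad x_j(t+1)=x_j(t)\odot' x_i(t),
\end{equation}
and the other nodes keep their values. We write $(a,b)\to(a',b')$ if an interaction can turn the values $(a,b)$ into $(a',b')$. In that case $(b,a)\to(b',a')$ as well, and we do not list such mirror images separately. A pair $(a,b)$ is {\it frozen} if no interaction changes it.

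\subsection{Induced Markov Chain}

The vector $X_t=(x_1(t),\dots,x_n(t))$ is a Markov chain $\MC(\mathsf{C})$ on $\mathrm{A}^{\mathrm{V}}$, whose elements we call {\it states}. A state is {\it accessible} from another if it can be reached from it with positive probability, and two states {\it communicate} if each is accessible from the other. A state is {\it absorbing} if every edge carries a frozen pair. The chain is {\it absorbing} if some absorbing state is accessible from every state. This property does not depend on the numerical values of the probabilities. We write $\tau$ for the first time at which $X_t$ is an absorbing state.

\subsection{Related Work}

\noindent{\em Pairwise Rules on Graphs}. The closest result we know is due to Alaniz et al.\ \cite{Alaniz}. They prove that accessibility of one given state from another is PSPACE-complete for a surface reaction network with four species and three exchange reactions. Their gadgets are written into the initial state, which is part of the input. The absorbing property is trivial for their rule, since a state made of two exchangeable species, both present, never comes to rest. In our problem no state is supplied. The gadgets must be encoded by the edges alone, and all $q^n$ initial states must be accounted for.

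\medskip
\noindent{\em Automata Networks}. PSPACE-completeness is known for membership in an attractor of a Boolean network \cite{Chatain} and for self-stabilization of stateless protocols \cite{Dolev}. In both problems the local functions are part of the input and differ from node to node.

\medskip
\noindent{\em Door Puzzles}. Our reduction passes through mazes whose doors close after each use. The idea of simulating computations by such doors comes from work on motion planning, see Viglietta \cite{Viglietta} and Ani et al.\ \cite{Ani}. We prove the variant that we need.

\medskip
\noindent{\em Population Protocols}. Angluin et al.\ \cite{Angluin} showed that initialized finite-state agents can use a bounded-degree graph as a linear amount of memory. Czerner et al.\ \cite{Czerner} obtained $\mathrm{NSPACE}(n)$ as the decision power of related models on such graphs. Section \ref{sec:general} borrows this simulation idea and adapts it to a property that quantifies over all initial states. Undecidability of self-stabilization on parameterized rings was proved by Klinkhamer and Ebnenasir \cite{KE}.

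\subsection{Contributions and Paper Organization}

Our main result concerns one explicit rule set $\Cf$, consisting of two operations on five values. Deciding from $\Gr$ whether $\MC(\Cf)$ is absorbing is PSPACE-complete, even for bounded degree. The worst-case absorption time of $\Cf$ is doubly exponential in $n$, which is the largest order possible for any fixed rule set.

We then allow any finite number of values. Among classes of connected graphs of bounded degree, we determine exactly those that occur as the non-absorbing graphs of a rule set. We deduce that no algorithm can identify the rule sets for which the topology is irrelevant.

Section \ref{sec:few} treats three and five values, and Section \ref{sec:general} treats arbitrary value sets. Section \ref{sec:conclusion} states what remains open. The graph construction for the five-valued results is in the Appendix.

\section{Gossiping with Few Values}\label{sec:few}

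\subsection{Three Values}

The odd cycle criterion is the first case of a colouring criterion. The following observation is in the spirit of decentralized colouring algorithms \cite{Duffy}, and we record it only for comparison. On $\mathrm{A}=\mathbb{Z}_q$, let $\mathsf{C}_{\rm col}$ consist of two operations. The first always returns its first argument $a$. The second returns $a+1$ if its arguments are equal, and $a$ otherwise.

\begin{proposition}\label{prop:col}
For $q\geq2$, the chain $\MC(\mathsf{C}_{\rm col})$ is absorbing if and only if $\Gr$ is $q$-colourable. In particular, deciding this is NP-complete for $q=3$.
\end{proposition}
\pf The absorbing states are the proper colourings. Suppose that $\varphi$ is one. If an edge has equal values at its ends, then one end disagrees with $\varphi$, and an interaction can increase that end alone by one. This lowers $\sum_i\big((\varphi_i-x_i)\bmod q\big)$, so repeating it leads to a proper colouring. \epf

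Here the chain is absorbing as soon as an absorbing state exists, so there is still a short certificate. With five values the difficulty lies in the dynamics.

\subsection{Five Values}

Let $\mathrm{A}=\{\vr,\vo,\vc,\vR,\vD\}$. The letters stand for an empty room, an open door, a closed door, an occupied room and an occupied door. Define $\Cf=\{\odot_1,\odot_2\}$ by the following table of $a\odot b$. The two operations agree except in two entries, which are written as $a\odot_1b\,/\,a\odot_2b$.
\[
\begin{array}{c|ccccc}
a\backslash b & \vr & \vo & \vc & \vR & \vD\\ \hline
\vr & \vD & \vr & \vr & \vD & \vR\\
\vo & \vo & \vD & \vo & \vR & \vc/\vD\\
\vc & \vc & \vc & \vD & \vD & \vc\\
\vR & \vD & \vD/\vR & \vr & \vr & \vR\\
\vD & \vo & \vD & \vD & \vD & \vR
\end{array}
\]

\begin{theorem}\label{thm:pspace}
There is a constant $\Delta$ such that the following problem is PSPACE-complete: given a connected graph $\Gr$ of maximum degree at most $\Delta$, decide whether $\MC(\Cf)$ is absorbing. For every $q>5$, the same holds for a fixed set of two operations on $q$ values.
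\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the absorbing property nor its failure has certificates that can be checked in polynomial time. In the Boolean case a $2$-colouring and an odd cycle are such certificates. The next lower bound needs no complexity assumption.

\begin{theorem}\label{thm:time}
(i) There are constants $\eta>0$ and $\Delta$ with the following property. For every sufficiently large $n$, there is a connected graph $\Gr$ with $n$ nodes and maximum degree at most $\Delta$ such that $\MC(\Cf)$ is absorbing and, starting from $X_0=[\vD\dots\vD]$,
\[
\mathbb{P}\big(\tau\leq 2^{2^{\eta n}}\big)\leq 2^{-2^{\eta n}}.
\]

(ii) For every fixed rule set $\mathsf{C}$, if $\MC(\mathsf{C})$ is absorbing, then $\mathbb{E}\{\tau\}\leq 2^{2^{O(n)}}$ from every initial state.
\end{theorem}

\subsection{Key Lemmas}

Of the fifteen unordered pairs of values, five are frozen under $\Cf$:
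\begin{equation}\label{eq:frozen}
(\vr,\vo),\quad(\vr,\vc),\quad(\vo,\vc),\quad(\vc,\vD),\quad(\vD,\vR).
\end{equation}
The transitions of the other ten are
\begin{gather}
(\vD,\vD)\to(\vR,\vR)\to(\vr,\vr)\to(\vD,\vD),\label{eq:cycle}\\
(\vo,\vo)\to(\vD,\vD),\qquad(\vc,\vc)\to(\vD,\vD),\qquad(\vr,\vR)\to(\vD,\vD),\label{eq:heat}\\
(\vc,\vR)\to(\vD,\vr)\to(\vo,\vR)\to(\vR,\vD)\text{ or }(\vR,\vR),\qquad
(\vD,\vo)\to(\vD,\vc)\text{ or }(\vD,\vD).\label{eq:work}
\end{gather}
Call the three pairs in (\ref{eq:cycle}) {\it hot}, and call a state hot if some edge carries a hot pair. The first lemma removes the quantifier over initial states.

\begin{lemma}\label{lem:hot}
(i) Every pair that is not frozen can become hot within three interactions. From every non-absorbing state, the chain visits a hot state within three steps with probability at least $p/|\mathrm{E}|^3$.

(ii) All hot states communicate.
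\end{lemma}
\pf (i) This is read off (\ref{eq:cycle})--(\ref{eq:work}). It suffices to select one edge at most three times and to make at most one prescribed choice of operation.

(ii) Consider a path on three nodes, and write $\langle a\rangle$ for the values $(\vD,\vD,a)$ along it. Write $\Rightarrow$ for a sequence of interactions on its two edges. By (\ref{eq:cycle}), the triples $\langle a\rangle$, $(\vR,\vR,a)$ and $(\vr,\vr,a)$ can be turned into one another. By (i) and (\ref{eq:cycle}), a pair that is not frozen can be turned into any hot pair. Hence
\begin{align*}
\langle\vD\rangle&\Rightarrow(\vr,\vr,\vD)\Rightarrow(\vr,\vR,\vo)\Rightarrow\langle\vo\rangle\Rightarrow\langle\vc\rangle,\\
\langle\vc\rangle&\Rightarrow(\vR,\vR,\vc)\Rightarrow(\vR,\vR,\vR)\Rightarrow\langle\vR\rangle,\\
\langle\vR\rangle&\Rightarrow(\vr,\vr,\vR)\Rightarrow(\vr,\vr,\vr)\Rightarrow\langle\vr\rangle\Rightarrow\langle\vD\rangle.
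\end{align*}
Therefore $\langle a\rangle\Rightarrow\langle b\rangle$ for all values $a$ and $b$.

Let $X$ have a hot pair on the edge $\{i_1,i_2\}$. Extend $i_1,i_2$ to an ordering $i_1,\dots,i_n$ of $\mathrm{V}$ in which every initial segment induces a connected graph. Each $i_k$ with $k\geq3$ is then the last node of a three-node path whose other nodes come earlier. Starting from $X$, we can set $i_1,i_2$ to $\vD$ and then set $i_3,\dots,i_n$ to $\vD$ one at a time. Starting from $[\vD\dots\vD]$, we can give $i_n,\dots,i_3$ their values in $X$, in this order, and then restore $i_1,i_2$ by (\ref{eq:cycle}). So $X$ communicates with $[\vD\dots\vD]$. \epf

Only four transitions in (\ref{eq:cycle})--(\ref{eq:work}) have an outcome that is not hot. We now run them backwards.

\begin{definition}
A {\em move} replaces the values at the ends of an edge in one of the following ways:
\[
\begin{array}{llll}
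\text{enter:}&(\vR,\vo)\back(\vr,\vD),\qquad&
\text{leave:}&(\vD,\vr)\back(\vc,\vR),\\
\text{unlock:}&(\vD,\vc)\back(\vD,\vo),\qquad&
\text{launch:}&(\vR,\vD)\back(\vo,\vR).
\end{array}
\]
A {\em winning play} on $\Gr$ is a sequence of moves from an absorbing state to a hot state.
\end{definition}

The first three moves describe a walker. It steps from a room onto an open door, may open adjacent doors while standing there, and closes the door when it steps off.

\begin{lemma}\label{lem:play}
The chain $\MC(\Cf)$ is absorbing if and only if $\Gr$ has a winning play. If every winning play has at least $L$ moves, then every trajectory from a hot state to an absorbing state changes state at least $L$ times after its last hot state.
\end{lemma}
\pf A winning play, read backwards, is a trajectory from a hot state to an absorbing state. By Lemma \ref{lem:hot}, that hot state is accessible from every non-absorbing state, so the chain is absorbing.

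Conversely, an absorbing chain has a trajectory from a hot state to an absorbing state. In any such trajectory, each change after the last hot state has an outcome that is not hot, and is therefore the reverse of a move. These changes, read backwards, form a winning play. This also proves the second statement. \epf

\noindent{\em Example 1.} On the line graph with four nodes,
\[
[\vR\,\vD\,\vc\,\vD]\back[\vR\,\vD\,\vo\,\vD]\back[\vo\,\vR\,\vo\,\vD]\back[\vo\,\vr\,\vD\,\vD]
\]
is a winning play. Hence the chain is absorbing.

\medskip
\noindent{\em Example 2.} On the triangle, the absorbing states are the six arrangements of $\vr,\vo,\vc$. No move applies to them, so the chain is not absorbing.

\medskip
By a {\it bounded machine} we mean a deterministic one-tape Turing machine that starts on the first input cell, rejects if its head moves off the input cells, and accepts by halting on the first cell in a designated control state. The following proposition is proved in the Appendix.

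\begin{proposition}\label{prop:sim}
For every bounded machine $M$ there are constants $k$ and $\Delta$ with the following property. Given an input $w$ of length $m\geq1$ and an integer $n\geq km$, one can construct in time polynomial in $n$ a connected graph $\Gr$ with $n$ nodes and maximum degree at most $\Delta$ such that
\begin{itemize}
\item[(i)] $\Gr$ has a winning play if and only if $M$ accepts $w$;
\item[(ii)] every winning play has at least as many moves as $M$ takes steps on $w$.
\end{itemize}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:pspace}}

A state takes $O(n)$ bits, so accessibility can be decided in polynomial space by Savitch's theorem. Running through all pairs of states shows that the problem is in PSPACE.

Padding a PSPACE-complete language gives a PSPACE-complete language that is accepted by a fixed bounded machine. Proposition \ref{prop:sim} and Lemma \ref{lem:play} reduce this language to our problem.

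For $q>5$, add new values and let both operations return $\vD$ whenever an argument is new. New values are never produced, and each occurrence is removed by one interaction. So the enlarged chain is absorbing exactly when $\MC(\Cf)$ is. \epf

\subsection{Proof of Theorem \ref{thm:time}}

(i) Let $M$ be a binary counter between two end markers. For each $m\geq3$ it accepts an input of length $m$ after at least $L=2^{m-2}$ steps. Apply Proposition \ref{prop:sim} with $m=\lfloor n/k\rfloor$. The chain is absorbing by Lemma \ref{lem:play}.

Suppose that $\tau\leq T$ for an integer $T$, and let $t<T$ be the last time at which $X_t$ is hot. By Lemma \ref{lem:play}, the states $X_{t+1},\dots,X_{t+L-1}$ are neither hot nor absorbing. For a fixed $t$, Lemma \ref{lem:hot}(i) and the Markov property bound the probability of this event by $(1-p/|\mathrm{E}|^3)^{\lfloor (L-2)/3\rfloor}$. Summing over $t$ gives
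\[
\mathbb{P}(\tau\leq T)\leq T\exp\Big(-\frac{p}{(\Delta n)^3}\Big\lfloor\frac{L-2}{3}\Big\rfloor\Big).
\]
With $\eta=1/(3k)$ and $n$ large, the right-hand side is at most $T\exp(-2^{2\eta n})$. Taking $T=\lfloor 2^{2^{\eta n}}\rfloor$ proves (i).

(ii) Every possible transition has probability at least $p^2/n^2$, and from every state an absorbing state is accessible in at most $q^n$ steps. Hence $\mathbb{E}\{\tau\}\leq q^n(n^2/p^2)^{q^n}=2^{2^{O(n)}}$. \epf

\section{General Multi-State Dynamics}\label{sec:general}

We now ask which graph properties can take the place of ``contains an odd cycle'' when the value set is an arbitrary finite set. Let $\mathfrak{N}(\mathsf{C})$ be the class of connected graphs $\Gr$ for which $\MC(\mathsf{C})$ is not absorbing.

Classes of graphs are taken to be closed under isomorphism. A class is in $\mathrm{NSPACE}(n)$ if it is accepted by a nondeterministic Turing machine that has read-only access to the adjacency matrix and uses $O(n)$ work cells, where $n$ is the number of nodes. We use the Immerman--Szelepcs\'enyi theorem \cite{Immerman,Szel}: nondeterministic space classes with an at least logarithmic space bound are closed under complement.

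\subsection{Main Results}

\begin{theorem}\label{thm:univ}
Let $\mathfrak{N}$ be a class of connected graphs of bounded degree. There is a rule set $\mathsf{C}$ on a finite value set with $\mathfrak{N}(\mathsf{C})=\mathfrak{N}$ if and only if $\mathfrak{N}$ is in $\mathrm{NSPACE}(n)$.
\end{theorem}

\noindent{\em Example 3.} Some rule set is absorbing on every connected graph except the cycles of prime length. Another is absorbing on every connected graph except the Hamiltonian cubic graphs.

\medskip
Call $\mathsf{C}$ {\it topology-free} if, for each $n$, the chain is absorbing on all connected graphs with $n$ nodes or on none. This is the property that \cite[Theorem 2]{LWQPS} establishes for all but nine Boolean rule sets.

\begin{theorem}\label{thm:undec}
It is undecidable whether a rule set, given together with its finite value set, is topology-free.
\end{theorem}

\subsection{Key Lemma}

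Fix a degree bound $\Delta$. A {\it label} is a pair $(\chi,P)$, consisting of a {\it colour} $\chi\in\{1,\dots,\Delta^2+1\}$ and a nonempty set $P$ of colours, called {\it ports}. A labelling of $\Gr$ is {\it consistent} if, for every node $v$, the colours of the neighbours of $v$ lie in $P(v)$. It is {\it exact} if, in addition, each port in $P(v)$ is the colour of exactly one neighbour of $v$. A graph of maximum degree at most $\Delta$ has an exact labelling, obtained by greedily colouring its square.

Give each node a memory cell over a finite alphabet. An {\it agent} is a nondeterministic finite automaton that walks on the graph. On arrival at a node it reads the label and the cell. It then either raises an {\it alarm}, or rewrites the cell, changes its control state and chooses a port. Its next arrival is at a neighbour whose colour is that port.

\begin{lemma}\label{lem:agent}
Let $M$ be a nondeterministic machine that accepts a class of graphs in space $O(n)$. From $M$, its space bound and $\Delta$, one can construct an agent with a control state called {\em idle} such that the following hold, whatever the cells initially contain.
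\begin{itemize}
\item[(i)] At every arrival, the agent may become idle and choose any port.
\item[(ii)] Suppose the labelling is consistent and a node $v$ has two neighbours of the same colour. Then an idle agent arriving at $v$ has a run that raises the alarm.
\item[(iii)] Suppose the labelling is exact. Then an idle agent has a run that raises the alarm if and only if $M$ accepts $\Gr$.
\end{itemize}
\end{lemma}
\pf At every arrival the agent may abandon its current task, become idle, write anything in the cell and choose any port. This gives (i). An idle agent arriving at a node $v$ may also start one of two tests.

\smallskip
\noindent{\it Test A.} Choose a port $j$ and a cell symbol $\beta$. Go through $j$, write $\beta$, return through the port $\chi(v)$, and go through $j$ again. Raise the alarm if the cell does not hold $\beta$.

Under an exact labelling this test never raises the alarm. If $v$ has two neighbours of colour $j$, the run may visit the first, then $v$, then the second, with $\beta$ different from the content of the second. This gives (ii).

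\smallskip
\noindent{\it Test B.} We describe its three stages under an exact labelling.

First, the agent marks $v$ as a root and performs a depth-first search. It skips marked nodes and marks each node that it adds to the tree. When a node joins the tree, its cell is overwritten, and the ports to its parent and children are subsequently kept there. Whatever the cells held before, this produces a correctly recorded tree on some set $U\subseteq\mathrm{V}$. If no cell was marked beforehand, then $U=\mathrm{V}$.

Second, for $\beta=0$ and then $\beta=1$, the agent traverses the tree and writes $\beta$ in a reserved bit of each node of $U$. It then traverses the tree again and checks that every neighbour of every node of $U$ shows $\beta$. If a check fails, it abandons the test. Cells outside $U$ are not altered and $\Gr$ is connected, so both rounds succeed if and only if $U=\mathrm{V}$.

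Third, the agent simulates $M$, with the nodes numbered in preorder. The stored ports let it pass from a node to the next or the previous one. It keeps a constant number of work cells of $M$ at each node, and it represents the position of the input head by a row marker and a column marker. It reads an entry of the adjacency matrix by looking for the column marker among the neighbours of the row marker. It raises the alarm if $M$ accepts.

Thus Test B raises the alarm only if $M$ accepts $\Gr$. Conversely, an idle agent can first visit all nodes and erase their marks, and then run Test B along an accepting computation. This gives (iii). \epf

\subsection{Proof of Theorem \ref{thm:univ}}

\noindent(Necessity.) Given $\Gr$ and a state $X$, one can verify in nondeterministic space $O(n)$ that an absorbing state is accessible from $X$. By the Immerman--Szelepcs\'enyi theorem, the same is true of the opposite statement. Guessing $X$ shows that $\mathfrak{N}(\mathsf{C})$ is in $\mathrm{NSPACE}(n)$.

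\medskip
\noindent(Sufficiency.) Let $\Delta$ bound the degrees in $\mathfrak{N}$. By the same theorem, some nondeterministic machine $M$ accepts the complement of $\mathfrak{N}$ in space $O(n)$. Take the agent of Lemma \ref{lem:agent}.

The values are a symbol $\bot$ and all triples consisting of a label, a cell symbol and a third entry. The third entry is either empty or is a control state together with a port of the label. In the latter case we say that the value carries an agent. A pair of values is {\it faulty} if one of them is $\bot$, if both carry agents, or if the colour of one is not a port of the other. Define nonempty sets $F(a,b)$ as follows.
\begin{itemize}
\item If $(a,b)$ is faulty, then $F(a,b)=F(b,a)=\{\bot\}$.
\item Suppose $(a,b)$ is not faulty and $a$ carries an agent whose port is the colour of $b$. Then the only element of $F(a,b)$ is $a$ with its agent removed. The set $F(b,a)$ consists of all possible results of the agent's arrival at $b$, with $\bot$ standing for the alarm.
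\item In all other cases, $F(a,b)=\{a\}$ and $F(b,a)=\{b\}$.
\end{itemize}
Let $\mathsf{C}$ consist of all operations with $a\odot b\in F(a,b)$ for all $a,b$. The possible outcomes of an interaction of $(a,b)$ are then $F(a,b)\times F(b,a)$.

Suppose $\Gr\in\mathfrak{N}$. Start with an exact labelling and a single idle agent. By Lemma \ref{lem:agent}(iii) the alarm is never raised, so no faulty pair ever appears. The agent can always move, so no absorbing state is accessible.

Suppose $\Gr\notin\mathfrak{N}$, with no restriction on its degrees, and take a non-absorbing state. Once a faulty pair appears, the absorbing state $[\bot\dots\bot]$ is accessible. So assume there is none. The labelling is then consistent and some agent can move. By Lemma \ref{lem:agent}(i) we can make it idle and then steer it along any walk that avoids other agents. If there is another agent, we steer until two agents are adjacent, which gives a faulty pair. Otherwise one of three cases applies.
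\begin{enumerate}
\item Some node $v$ has a port that is the colour of none of its neighbours. We steer the agent to $v$ and let it choose that port. The resulting state is absorbing.
\item Some node has two neighbours of the same colour. Then $\bot$ can be produced by Lemma \ref{lem:agent}(ii).
\item The labelling is exact. Then $\bot$ can be produced by Lemma \ref{lem:agent}(iii).
\end{enumerate}
In each case an absorbing state is accessible. Hence $\mathfrak{N}(\mathsf{C})=\mathfrak{N}$. \epf

\subsection{Proof of Theorem \ref{thm:undec}}

Given a Turing machine $Z$, let $\mathfrak{N}_Z$ consist of the line graphs with $n\geq3$ nodes for which $Z$ halts on the empty input within $n$ steps. From $Z$ we can compute a machine for the complement of $\mathfrak{N}_Z$ with an explicit linear space bound. The preceding proof then computes a rule set $\mathsf{C}_Z$ with $\mathfrak{N}(\mathsf{C}_Z)=\mathfrak{N}_Z$.

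If $Z$ never halts, then $\mathsf{C}_Z$ is absorbing on every connected graph. If $Z$ halts, then for large $n$ it is absorbing on the $n$-node cycle but not on the $n$-node line. So $\mathsf{C}_Z$ is topology-free if and only if $Z$ does not halt. \epf

\section{Conclusions}\label{sec:conclusion}

The odd cycle criterion of \cite{LWQPS} is special to two values. For one fixed rule set on five values, the absorbing property is PSPACE-complete and absorption can take doubly exponential time. With enough values, every bounded-degree class of connected graphs in $\mathrm{NSPACE}(n)$ occurs as a class of non-absorbing graphs.

We have not shown that five is the least number of values that gives PSPACE-completeness. For three and four values, Proposition \ref{prop:col} gives only NP-hardness. It also remains open whether fewer than five values allow doubly exponential absorption times.

\section*{Appendix. Proof of Proposition \ref{prop:sim}}

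We turn the machine into a maze, and the maze into a graph. A play may start from any absorbing state, so the second step must ensure that unintended absorbing states give no advantage.

\subsection*{A.1 Mazes}

\begin{definition}
A {\em maze} is a finite loopless multigraph, whose vertices are called {\em rooms} and whose edges are called {\em doors}. It has two distinguished rooms $v_{\rm in}$ and $v_{\rm out}$, and each door $u$ has one {\em key room} $\kappa(u)$. During a walk, $u$ is {\em available} if $\kappa(u)$ has been visited since the last crossing of $u$, or since the start if $u$ has not been crossed. A {\em solution} is a walk from $v_{\rm in}$ to $v_{\rm out}$ that crosses only available doors.
\end{definition}

The starting room counts as visited, and so does the room reached by a crossing.

\begin{lemma}\label{lem:maze}
Fix a bounded machine $M$. From an input $w$ of length $m\geq 1$, one can construct in polynomial time a maze with $O(m)$ rooms and doors, in which each room is an end or the key room of $O(1)$ doors. It has a solution if and only if $M$ accepts $w$, and every solution has at least as many crossings as $M$ takes steps.
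\end{lemma}
\pf We first write $M$ as a program acting on flags $(i,\sigma)$, where $i$ is a tape cell and $\sigma$ is a tape symbol. All flags are initially down. The program is a directed graph of {\it locations}, each arc of which is labelled ``put $f$'' or ``take $f$'' for a flag $f$. A put raises $f$. A take is allowed only if $f$ is up, and lowers it.

A chain of $m$ arcs labelled ``put $(i,w_i)$'' leads from a location $v_{\rm in}$ to the location $(s_0,1)$, where $s_0$ is the initial control state. Suppose that $M$, in control state $s$ and reading $\sigma$, writes $\sigma'$, moves by $d$ and enters $s'$. For each $i$ such that $i$ and $i+d$ are input cells, include the arcs
\[
(s,i)\xrightarrow{\ \text{take }(i,\sigma)\ }(s,i,\sigma)\xrightarrow{\ \text{put }(i,\sigma')\ }(s',i+d).
\]
Let $v_{\rm out}=(s_{\rm acc},1)$, where $s_{\rm acc}$ is the accepting control state. Whenever an execution is at a location $(s,i)$, the raised flags describe the tape. So executions follow the computation of $M$.

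The maze has a room for each location, a room $[e]$ for each arc $e$, and three rooms $f^0,f^1,f^2$ for each flag $f$. A door $u_f$ joins $f^1$ and $f^2$ and has key room $f^0$. An arc $e$ from $\lambda$ to $\lambda'$ contributes three doors:
\[
\begin{array}{c|c|c|c}
\text{door}&\text{ends for ``put $f$''}&\text{ends for ``take $f$''}&\text{key room}\\ \hline
\alpha_e&\lambda,\ [e]&\lambda,\ [e]&\lambda\\
\beta_e&[e],\ f^0&[e],\ f^1&[e]\\
\rho_e&f^0,\ \lambda'&f^2,\ \lambda'&[e]
\end{array}
\]
Regard $f$ as up when $u_f$ is available. We claim that whenever the walk is at a location, no $\beta$-door or $\rho$-door is available, and that a passage to the next location executes one arc.

The first assertion holds at the start. Given it, the walk can leave $\lambda$ only through a door $\alpha_e$ of an outgoing arc, and all these doors are available. At $[e]$, the door $\alpha_e$ is no longer available, so the walk must cross $\beta_e$. After that, $\rho_e$ is the only available $\beta$-door or $\rho$-door. For a put, the walk is at $f^0$, which makes $u_f$ available, and it must continue through $\rho_e$. For a take, the walk is at $f^1$ and can continue only if $u_f$ is available. It then crosses $u_f$, making it unavailable, and must continue through $\rho_e$. In both cases it reaches $\lambda'$ with the first assertion restored.

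This proves the claim. There are $O(m)$ arcs, and each location and each flag occurs in $O(1)$ of them, so the lemma follows. \epf

\subsection*{A.2 The graph}

Given a maze, add an auxiliary door $u_0$ that has the single end $v_{\rm in}$ and no key room. Build $\Gr$ from four kinds of pieces.
\begin{itemize}
\item {\it Stars.} Each room $v$ becomes a star with centre $v$. It has a leaf $b_u$ for each door $u$ with $\kappa(u)=v$, and one spare leaf.
\item {\it Triangles.} Each door $u$, including $u_0$, becomes a triangle $T_u=\{u,u',u''\}$. The {\it door node} $u$ is joined to the centres of its ends and, if $u\neq u_0$, to $b_u$.
\item {\it Strip.} Call the nodes of the stars and all the nodes $u',u''$ {\it free}, and list them as $y_1,\dots,y_N$. Add nodes $z_1,\dots,z_K$ with $K\geq3N$, and join $z_i$ to $z_j$ whenever $1\leq|i-j|\leq2$. Join $y_i$ to $z_{3i}$, which we call the {\it wall} of $y_i$.
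\item {\it Terminals.} Add nodes $\ell_1,\ell_2$ with edges $\{\ell_1,\ell_2\}$ and $\{\ell_2,u_0\}$. Add a node $g$ joined only to the wall of $v_{\rm out}$.
\end{itemize}
The graph is connected, and every free node has a free neighbour.

\subsection*{A.3 Absorbing states}

\begin{lemma}\label{lem:start}
In the first state of a winning play, all walls and door nodes hold $\vc$, all free nodes hold $\vr$ or $\vo$, and $(\ell_1,\ell_2)$ holds $(\vR,\vD)$. No other node holds $\vR$, and no other node except possibly $g$ holds $\vD$.
\end{lemma}
\pf The frozen pairs (\ref{eq:frozen}) form a loopless graph on the values. It consists of the triangle $\vr,\vo,\vc$ and the path $\vc,\vD,\vR$. Hence, in an absorbing state, every triangle of $\Gr$ carries the three values $\vr,\vo,\vc$. The values along the strip therefore have period three, and all walls hold the same value $\gamma\in\{\vr,\vo,\vc\}$.

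Every node other than $\ell_1$ has a neighbour that lies in a triangle, so only $\ell_1$ can hold $\vR$. Suppose a free node held $\vD$. Its wall and a free neighbour $y$ would then both hold $\vc$. But then $y$ and the wall of $y$ would both hold $\vc=\gamma$, which is impossible. So the free nodes take values in $\{\vr,\vo,\vc\}\setminus\{\gamma\}$, and the triangles $T_u$ force all door nodes to hold $\gamma$.

Suppose $\ell_1$ does not hold $\vR$. Then there is no $\vR$, no $\vD$ adjacent to an $\vr$, and no hot pair. Only unlock moves apply, and they preserve these three properties, so the play cannot win. Hence $\ell_1$ holds $\vR$. It follows that $\ell_2$ holds $\vD$ and that $u_0$ holds $\gamma=\vc$. \epf

\subsection*{A.4 From solutions to plays}

\begin{lemma}\label{lem:complete}
If the maze has a solution, then $\Gr$ has a winning play.
\end{lemma}
\pf Give $z_1,z_2,z_3,\dots$ the values $\vr,\vo,\vc,\dots$ periodically. Give the value $\vc$ to the door nodes, $\vr$ to the centres and the nodes $u'$, and $\vo$ to the leaves of the stars and the nodes $u''$. Give $\vR$ to $\ell_1$, and $\vD$ to $\ell_2$ and $g$. This state is absorbing.

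Unlock $u_0$ from $\ell_2$, and unlock the wall of $v_{\rm out}$ from $g$. Launch on $(\ell_1,\ell_2)$, enter $u_0$, and leave to $v_{\rm in}$.

Now follow the solution. Whenever the walker is at a centre, each pair $(b_u,u)$ will hold $(\vo,\vc)$ or $(\vc,\vo)$. On each arrival at a centre $v$, treat every door $u$ with $\kappa(u)=v$ whose pair holds $(\vo,\vc)$ as follows: enter $b_u$, unlock $u$, and leave to $v$. After this, the pair of every available door holds $(\vc,\vo)$. To cross an available door $u$, enter $u$, unlock $b_u$, and leave to the other end. Its pair then holds $(\vo,\vc)$ again.

On reaching $v_{\rm out}$, enter its wall. That wall and $g$ now carry the hot pair $(\vD,\vD)$. \epf

\subsection*{A.5 From plays to solutions}

\begin{lemma}\label{lem:sound}
If $\Gr$ has a winning play with $L$ moves, then the maze has a solution with at most $L$ crossings.
\end{lemma}
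\pf The play starts as in Lemma \ref{lem:start}. Until a launch is made on $(\ell_1,\ell_2)$, the only other possible moves unlock $u_0$ from $\ell_2$ or the wall of $v_{\rm out}$ from $g$. These create no hot pair, so the launch occurs.

Say that a node has {\it room type} if it holds $\vr$ or $\vR$, and {\it door type} otherwise. Just after the launch, no two nodes of room type are adjacent. Apart from $g$, exactly one node holds $\vR$ or $\vD$, and we call it the position of the {\it walker}. Enter, leave and unlock moves preserve all types. The walker moves only between adjacent nodes of opposite types.

\medskip
\noindent Step 1. {\it The walker reaches $v_{\rm out}$ before it stands on any wall.}

As long as the walker has not stood on a wall, it has not visited the strip and is not adjacent to $g$. The only move involving $g$ is then an unlock of its neighbour. No edge carries $(\vR,\vD)$ or a hot pair, so no further launch occurs and the play has not yet won. Hence the walker eventually stands on a wall.

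Let $z$ be the first such wall, and let $y$ be its free node. The walker enters $z$ from $y$, so $y$ has room type. Since $z$ initially held $\vc$, it was unlocked by a neighbour holding $\vD$. That neighbour is neither $y$ nor a node of the strip, so it is $g$. Therefore $y=v_{\rm out}$. From now on we consider only the part of the play between the launch and the entry into $z$.

\medskip
\noindent Step 2. {\it Let $u\neq u_0$. Whenever the walker enters $T_u$ from outside, it has stood on a door-type neighbour of $u$ outside $T_u$ since it last left $T_u$, or since the launch if this is its first entry.}

The walker uses no walls, so it enters and leaves $T_u$ only through $u$. The node $u$ holds $\vc$ at the launch and just after each departure, and it must hold $\vo$ just before each entry. In between, it can be unlocked only by the walker standing on a door-type neighbour.

\medskip
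By Lemma \ref{lem:start}, the leaves of each star have the type opposite to that of its centre. Call a star {\it proper} if its centre has room type, and {\it inverted} otherwise. The first state of the play may contain inverted stars.

\medskip
\noindent Step 3. {\it The walker never enters an inverted star.}

Consider the first entry into any inverted star. The walker comes from a door node $u$ and steps onto a node of room type. That node is a leaf, so it is $b_u$, and $u\neq u_0$. By Step 2, the walker has earlier stood on a door-type neighbour of $u$ outside $T_u$. This neighbour is not $b_u$, which has room type. So it is a centre of door type, which belongs to an inverted star. This is a contradiction.

\medskip
\noindent Step 4. {\it The successive stars visited by the walker form a solution.}

The first star visited is that of $v_{\rm in}$, and by Step 1 the last is that of $v_{\rm out}$. All of them are proper. Door nodes and the leaves of proper stars have door type, so the walker enters and leaves these stars only at their centres. Each change of star is therefore a passage through a triangle $T_u$ with $u\neq u_0$, from one end of $u$ to the other.

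By Steps 2 and 3, before each such passage, and after all earlier passages through $T_u$, the walker stood on $b_u$. This node lies in the star of $\kappa(u)$, so $u$ is available. Finally, distinct crossings use distinct moves. \epf

\subsection*{A.6 Completion of the Proof}

Apply the construction of A.2 to the maze of Lemma \ref{lem:maze}. With $K=3N$, the graph has at most $km$ nodes for a constant $k$ that depends only on $M$. Increasing $K$ gives exactly $n$ nodes. The centres have degree $O(1)$ by Lemma \ref{lem:maze}, and all other nodes have degree at most six. Statements (i) and (ii) follow from Lemmas \ref{lem:maze}, \ref{lem:complete} and \ref{lem:sound}. \epf

\end{document}
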